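# Does Constant Step-Size Double Q-Learning Forget Its Initialization? Exponential Mixing Times Despite JSR Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

Two runs of constant step-size Q-learning that receive the same data merge at a geometric rate. This paper asks whether double Q-learning also forgets its initialization, and whether a joint spectral radius (JSR) stability certificate is enough to ensure this. We consider double Q-learning and its two asymmetric tracking variants under uniform sampling, with a small continuous reward noise. For each algorithm, every discount factor and every choice of step sizes, we show that the worst-case mixing time is $e^{\Theta(|\mathcal S|)}$, against $O(|\mathcal S|\log^2|\mathcal S|)$ for Q-learning. The lower bound holds even where the JSR certificate applies. The effect can decide the quality of the learned policy: for exponentially many steps, one run of double Q-learning can keep 99% of the optimal return while another, fed the same samples, keeps at most 1%.

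## 1 Introduction

Double Q-learning (van Hasselt, 2010) chooses the bootstrap action with one table and reads its value from another. With a constant step-size, the two tables form a Markov chain that keeps fluctuating. Anonymous (2027) recently wrote the error of this chain as a switched linear system and obtained a geometric transient and an $O(\sqrt\alpha)$ noise floor whenever the JSR of the system is below one. That work also introduced two tracking variants, AT-DQ and AGT-DQ, for which this condition can be guaranteed.

For Q-learning, such a certificate says more. The linearization of the Bellman maximum (Lee, 2026) remains valid when $Q^*$ is replaced by any other table. The same switching family therefore governs the difference between two runs, and the initialization disappears together with the transient. The linearization for double Q-learning instead needs a reference point whose two tables agree, so it does not compare two runs. This leaves a basic question: once the certified transient is over, has the algorithm forgotten where it started?

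We show that forgetting can take exponentially longer. Cross-evaluation is discontinuous, so after averaging over the noise it can amplify a small change in the tables by much more than $1/\gamma$. Many states that bootstrap from one another can then hold each other in either of two phases.

The contributions are as follows. First, we prove that all three algorithms have a unique stationary law, reached within $e^{O(|\mathcal S|)}$ steps, without any JSR condition. Second, we give a one-dimensional criterion under which a phase survives for $e^{\Omega(|\mathcal S|)}$ steps. Third, for every step-size, discount factor and table-selection probability, we construct two phases of double Q-learning, one nearly optimal and one nearly worthless. Finally, we show that both tracking variants have exponential memory at all step sizes, including the certified ones.

## 2 Related Works

Xiong et al. (2020), Weng et al. (2020), Zhao et al. (2021) and Anonymous (2027) study the distance from double Q-learning to $Q^*$. Such bounds do not determine the law of the iterates within the noise floor. For Q-learning, this law converges geometrically (Amortila et al., 2020; Zhang & Xie, 2024), which is the starting point for steady-state analysis and bias extrapolation (Zhang & Xie, 2024; 2026). Amortila et al. (2020, Appendix A.6) also state a Wasserstein contraction for a synchronous form of double Q-learning. Remark 1 shows that this contraction cannot hold.

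The closest work is Ren et al. (2021). They replace the algorithm by a Bellman iteration with a shared target and external noise, show that its expectation can have several fixed points, and observe slow escape in simulations. The idea that underestimation can sustain itself is theirs, and Theorem 4 uses a many-state version of their example. They prove no escape-time bound. We treat the actual sampled recursions, cover all parameters and both tracking variants, and give matching exponential bounds.

Our lower bound is in the spirit of metastability in the mean-field Ising model (Levin et al., 2010), and it uses the drift method of Hajek (1982). The upper bound uses the contraction of $Q^1-Q^2$ observed by van Hasselt (2010) and a colouring argument of Kreutzer et al. (2017).

## 3 Preliminaries

### 3.1 Notation and sampling model

Consider a finite Markov decision process (MDP) with states $\mathcal S$, actions $\mathcal A$ and discount factor $\gamma\in(0,1)$. Put
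$$n:=|\mathcal S||\mathcal A|,\qquad H:=\frac1{1-\gamma},\qquad V_Q(s):=\max_aQ(s,a).$$
Each step draws a pair $i=(s,a)$ independently of the past. It then draws an outcome $(r,s')$ from a law $P_i$, with $|r|\le R_{\max}$. The learner observes the reward $r+\sigma\zeta$, where $\zeta$ is independent and uniform on $[-1,1]$.

The noise level $\sigma\ge0$ only serves to make total variation a meaningful distance. The phases constructed below also exist at $\sigma=0$.

### 3.2 The three algorithms

An update of type $j$ has a selecting table and an evaluating table. Let $U^j(s)$ be the entry of the evaluating table at the greedy action of the selecting table, with any fixed measurable rule for ties. The update is
$$Q^j(i)\leftarrow(1-\alpha)Q^j(i)+\alpha\big(r+\sigma\zeta+\gamma U^j(s')\big).$$

| Algorithm | Update type | Selects | Evaluates |
|---|---|---|---|
| Double Q-learning | $j\in\{1,2\}$, with probability $p_j>0$ | $Q^j$ | $Q^{3-j}$ |
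| AT-DQ | $j=1$ (so $p_1=1$) | $Q^1$ | $Q^2$ |
| AGT-DQ | $j=1$ (so $p_1=1$) | $Q^2$ | $Q^1$ |

The two tracking variants also set $Q^2(i)\leftarrow(1-\beta)Q^2(i)+\beta Q^1(i)$, using the old value of $Q^1(i)$. Their linear part is
$$W:=\begin{bmatrix}1-\alpha&0\\ \beta&1-\beta\end{bmatrix}.$$

### 3.3 Assumption and definitions

**Assumption 1.** (i) Pairs are sampled uniformly. (ii) The step sizes are constants $\alpha\in(0,1)$ and $\beta\in(0,1]$. (iii) Self-transitions satisfy $P(s\mid s,a)\le1/2$.

We assume this throughout. Tables with entries bounded by $B:=(R_{\max}+\sigma)H$ form an invariant set, which we take as the state space of the chain. Let $\mathsf P$ be its transition kernel.

**Definition 1.** The mixing time is
$$t_{\rm mix}:=\min\Big\{k:\ \sup_{z,z'}\|\mathsf P^k(z,\cdot)-\mathsf P^k(z',\cdot)\|_{\rm TV}\le\tfrac12\Big\}.$$

If $t_{\rm mix}$ is finite, then $\mathsf P^{t_{\rm mix}}$ contracts total variation, so there is a unique stationary law. Unless stated otherwise, constants may depend on $\alpha,\beta,\gamma,p_j,|\mathcal A|,R_{\max}$ and $\sigma$. They never depend on $|\mathcal S|$.

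## 4 Upper Bounds on the Mixing Time

We begin with the benchmark, a routine total-variation form of the known contraction for Q-learning.

**Proposition 1.** *If $\sigma>0$, then Q-learning has $t_{\rm mix}=O(|\mathcal S|\log^2|\mathcal S|)$.*

See Appendix B.1 for the proof.

**Remark 1.** This contraction has no analogue for double Q-learning. Take two initial conditions that have $Q^2(s,\cdot)=(1,0)$ and differ only in that $Q^1(s,\cdot)=(\pm\varepsilon,0)$. Update $Q^1$ at a pair of another state that leads surely to $s$. The results differ by $\alpha\gamma$, however small $\varepsilon$ is. Thus the one-step kernel, synchronous or not, is discontinuous in Wasserstein distance.

The two-table algorithms nevertheless forget eventually.

**Theorem 1.** *If $\sigma>0$, there is a constant $C$ such that double Q-learning, AT-DQ and AGT-DQ satisfy $t_{\rm mix}\le e^{C|\mathcal S|}$ on every MDP obeying Assumption 1. In particular, each has a unique stationary law.*

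See Appendix B.2 for the proof. The remaining sections show that the exponential is necessary.

## 5 A Criterion for Long-Lived Phases

### 5.1 Ring MDPs

A *ring* is specified by an integer $L\ge1$ and two laws $\nu_{\rm con},\nu_{\rm stop}$ on $[-1,1]$. For each $N\ge2$, it has layers $0,\dots,L-1$ of $N$ states each, two terminal states, and two actions.

- *Continue* moves from layer $\ell$ to a uniform state of layer $\ell+1\bmod L$. *Stop* moves to a terminal state.
- In layer $0$, the *decision layer*, the two actions pay rewards with laws $\nu_{\rm con}$ and $\nu_{\rm stop}$.
- In the other layers, the *relay layers*, they pay $0$ and $-5H$, respectively.
- At a terminal state, both actions pay $0$ and move to a uniform terminal state.

Let $\bar r$ be the mean of $\nu_{\rm con}$, and put
$$G:=\gamma^L,\qquad \lambda:=\frac{\alpha}{2-\alpha}<1.$$
The relay layers perform averaging. Each reduces the relative variance of the bootstrapped values by the factor $\lambda$.

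### 5.2 Traps

Suppose that a single pair receives i.i.d. targets $\xi_t$ with law $\nu$. Its two entries have a stationary law $J=(J^1,J^2)$, which every update type preserves:

- For double Q-learning, $J^1$ and $J^2$ are independent copies of $\sum_{t\ge0}\alpha(1-\alpha)^t\xi_t$.
- For the tracking variants, $J=\sum_{t\ge0}W^t(\alpha,0)^\top\xi_t$.

In both cases, each coordinate is a convex combination of the targets.

Let $J_{\rm con}$ and $J_{\rm stop}$ be independent and built from $\nu_{\rm con}$ and $\nu_{\rm stop}$. Let $X$ be the selecting coordinate of $J_{\rm stop}-J_{\rm con}$. Let $Y_{\rm con}$ and $Y_{\rm stop}$ be the evaluating coordinates of $J_{\rm con}$ and $J_{\rm stop}$. For double Q-learning, the joint law of these three variables is the same for both update types.

Informally, if the decision layer has average value $m$, a decision state reports $Y_{\rm con}+Gm$ when $X<Gm$, and $Y_{\rm stop}$ when $X>Gm$. A trap is a range of $m$ that reproduces itself with room to spare.

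**Definition 2.** Let $I$ be a compact interval, let $w>0$, and write $I^w:=I+[-w,w]=[m_-,m_+]$. Form the random set that contains

- all numbers $Y_{\rm con}+Gm$ with $m\in I^w$, if $X\le Gm_+$;
- the number $Y_{\rm stop}$, if $X\ge Gm_-$.

Let $u^-$ and $u^+$ be its minimum and maximum. Put
$$A:=\sqrt{\mathbb E(|Y_{\rm con}|+|Y_{\rm stop}|)^2}+G\max_{m\in I}|m|,\qquad \kappa:=\frac{128H\lambda^LA^2}{w^2}.$$
The pair $(I,w)$ is a *trap* if $G\lambda^{L/2}\le1/4$, $I^w\subset[-H,H]$, and
$$[\mathbb Eu^--\kappa,\ \mathbb Eu^++\kappa]\subset\operatorname{int}I.\tag{1}$$
Two traps are *separated* if their intervals $I^w$ are disjoint.

A run *starts at level $m_0$* if it is initialized as follows. The decision states receive independent copies of $J_{\rm con}+Gm_0(1,1)$ and $J_{\rm stop}$. In relay layer $\ell$, the continue and stop entries are $\gamma^{L-\ell}m_0$ and $-5H$. Terminal entries are zero.

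A property holds *persistently* if there are $c,\sigma_0>0$ such that, for all $\sigma\in[0,\sigma_0]$ and all large $N$, it holds at every step $k\le e^{cN}$ with probability at least $1-e^{-cN}$.

**Theorem 2.** *Let $(I,w)$ be a trap for one of the three algorithms, and start at a level $m_0\in I$. The following hold persistently.*

*(i) In each table, the average continue entry of the decision layer lies in $\bar r+GI^w$.*

*(ii) Each selecting table continues at all relay states, and at a fraction $x$ of the decision states with*
$$\mathbb P(X<Gm_-)-\kappa\le x\le\mathbb P(X\le Gm_+)+\kappa.$$

See Appendix B.3 for the proof.

By (i), runs started in separated traps stay a fixed sup-norm distance apart for $e^{cN}$ steps, with high probability and under any coupling. The same is true of their time averages. The event in (i) also distinguishes their laws. Hence, by convexity of total variation,
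$$\text{two separated traps}\quad\Longrightarrow\quad t_{\rm mix}\ge e^{cN}.\tag{2}$$

The proof never uses independence between a reward and its successor state. The two-point rewards below can therefore be written as functions $r(s,a,s')$, as in Anonymous (2027), by taking their probabilities rational and $N$ a multiple of the denominator.

## 6 Exponential Memory of Double Q-Learning

Define the *score* of a table as the return of its greedy policy from a uniform decision state, divided by the optimal return. Suppose that $\bar r>0$ and that $\nu_{\rm stop}$ has mean zero. A policy as in Theorem 2(ii) has a return $v$ satisfying $v=x(\bar r+Gv)$, so
$$\text{score}=\frac{x(1-G)}{1-Gx}.\tag{3}$$

**Theorem 3.** *For all $\alpha,\gamma,p_1\in(0,1)$ and $\delta>0$, there is a ring on which double Q-learning has two separated traps. In one, both tables persistently have score at least $1-\delta$. In the other, both persistently have score at most $\delta$.*

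See Appendix B.4 for the proof. In this ring, continuing buys a cheap lottery ticket. If most states continue, winnings are passed around the ring and cover the ticket price, so most states keep continuing. If most states stop, a table continues only shortly after its own win. The other table has rarely won at the same time, so the winnings are almost never passed on.

Rare rewards are not essential. At the discount factor $0.99$ used in the experiments of Anonymous (2027), fair $\pm1$ rewards suffice. The two phases then differ by order $\sqrt\alpha$, the order of the noise floor.

**Theorem 4.** *Let $\gamma\ge0.99$ and $p_1\in(0,1)$. Take the ring with $L=1$ in which stopping pays $\pm1$ with equal probabilities and continuing pays $\sqrt\lambda/20$. For all sufficiently small $\alpha$, double Q-learning has two separated traps with the following persistent properties.*

*(i) If the continue entries start at their optimal value, both tables have score at least $0.95$.*

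*(ii) If they start at zero, both tables have score at most $1.5(1-\gamma)$.*

*(iii) The average continue entries of the two runs differ by at least $0.02\sqrt\alpha/(1-\gamma)$.*

*In both runs, the stop entries start as independent copies of $J_{\rm stop}$.*

See Appendix B.5 for the proof.

## 7 The Asymmetric Tracking Variants

Fast tracking keeps the two tables close, which is how AT-DQ and AGT-DQ obtain their certificates. It reduces the size of the discontinuity but does not remove it.

**Theorem 5.** *For all $\alpha,\gamma\in(0,1)$ and $\beta\in(0,1]$, each of AT-DQ and AGT-DQ has two separated traps on some ring.*

See Appendix B.6 for the proof. A ring has $LN+2$ states, with $L$ independent of $N$. Theorems 1, 3 and 5, together with (2), therefore give the main result.

**Corollary 1.** *Fix any of the three algorithms and any values of its parameters. Choose reward units so that $R_{\max}=5H$. For every sufficiently small $\sigma>0$, the largest mixing time among two-action MDPs with at most $S$ states that obey Assumption 1 is $e^{\Theta(S)}$.*

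**Remark 2.** Corollary 1 covers the JSR-stable regimes. Under uniform sampling, Propositions 2 and 3 of Anonymous (2027) give a JSR below one for AT-DQ when $\beta/\alpha>2\gamma H$, and for AGT-DQ when $\beta/\alpha>4\gamma H$. The double Q-learning modes of that paper have absolute row sums at most $1-\alpha p_j(1-3\gamma)/n$, so their JSR is below one when $\gamma<1/3$.

## 8 Conclusion

A JSR certificate controls how fast a two-table algorithm approaches $Q^*$, but it does not control how fast the algorithm forgets its initialization. For double Q-learning and both tracking variants, forgetting takes time exponential in the number of states in the worst case, at every step-size and discount factor.

The constants in the exponents are not optimized. For the tracking variants, the separation between the phases is small, although independent of $|\mathcal S|$. Uniqueness of the stationary law when $\sigma=0$, or without Assumption 1(iii), is not settled here.

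## A A Drift Lemma

Consider processes indexed by $N$, adapted to a filtration $(\mathcal F_k)$, and a stopping time $T$. Write $Z\preceq a$ if, for every $\eta>0$, there is $c>0$ such that for all large $N$,
$$\mathbb P\big(Z_k>a+\eta\text{ for some }k\le\min\{T,e^{cN}\}\big)\le e^{-cN}.$$
Finitely many such statements can be combined by decreasing $c$.

**Lemma 1.** *Let $a\in\mathbb R$ and $b,C>0$ be independent of $N$. Suppose that $Z_0\le a$, that $|Z_{k+1}-Z_k|\le C/N$, and that on $\{k<T\}$,*
$$\mathbb E[Z_{k+1}-Z_k\mid\mathcal F_k]\le b_N(Z'_k-Z_k),\qquad b_N\ge b/N.$$
*If $Z'\preceq a$, then $Z\preceq a$. The hypothesis on $Z'$ is needed only at times $k<T$.*

*Proof.* Let $T'$ be the minimum of $T$ and the first $k$ with $Z'_k>a+\eta/3$. Put
$$\Psi_k:=\exp\big(tN(Z_k-a-2\eta/3)\big),\qquad t:=\min\{1/C,\ b\eta/(3C^2)\}.$$
Let $k<T'$. If $Z_k\ge a+2\eta/3$, the inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives
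$$\mathbb E[\Psi_{k+1}\mid\mathcal F_k]\le(1-tb\eta/3+t^2C^2)\Psi_k\le\Psi_k.$$
Otherwise, $\Psi_{k+1}\le e$. Hence $\mathbb E\Psi_{k\wedge T'}\le1+ek$.

By Markov's inequality and a union bound, $Z$ exceeds $a+\eta$ by time $K\wedge T'$ with probability at most $e(K+1)^2e^{-tN\eta/3}$. Take $K=\lfloor e^{cN}\rfloor$ with $c$ small, and use $Z'\preceq a$ to replace $T'$ by $T$. ∎

## B Proofs

### B.1 Proof of Proposition 1

Drive two runs with the same data, and divide time into epochs that end once every pair has been sampled. An epoch has mean length at most $n(1+\ln n)$. The sup distance between the runs never increases, and each epoch multiplies it by at most $1-\alpha(1-\gamma)$. After $\ell$ epochs, it is at most $\delta:=2B(1-\alpha(1-\gamma))^\ell$.

In the next epoch, couple the variables $\zeta$ maximally so that the updated entries agree. Each step fails with probability at most $\delta/(2\alpha\sigma)$. If no step fails, the runs coincide at the end of the epoch. The total failure probability is at most $\delta n(1+\ln n)/(2\alpha\sigma)$, which is below $1/4$ for some $\ell=O(\log n)$.

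By Markov's inequality, the $\ell+1$ epochs end within $4(\ell+1)n(1+\ln n)$ steps with probability at least $3/4$. ∎

### B.2 Proof of Theorem 1

Set $\varepsilon:=\sigma/5$ and $\eta:=\varepsilon/(12H^2)$. We steer every initial condition to a common distribution, at a cost of $e^{-O(n)}$ in probability.

**Step 1: colouring the states.** Fix an action $a$ and go through the states in increasing order. Give $s$ a bit that carries at most half of the $P(\cdot\mid s,a)$-mass of the earlier states. Do the same in decreasing order, and repeat for every action.

The resulting $2|\mathcal A|$ bits form the colour of a state. By Assumption 1(iii), every pair leads to a different colour with probability at least $1/4$. Let $P_i'$ be $P_i$ conditioned on this event.

**Step 2: a reference table.** For levels $q_i\in(0,1]$, define
$$(\mathcal TQ)(i):=\max\{x:\ P'_i(r+\gamma V_Q(s')\ge x)\ge q_i\}.$$
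This map is monotone, and adding a constant to $Q$ adds $\gamma$ times that constant to $\mathcal TQ$. It is therefore a $\gamma$-contraction. Its fixed point $Q^\circ$ is bounded by $B$.

Let $\Omega_i$ be the set of colour-changing outcomes with
$$Q^\circ(i)\le r+\gamma V_{Q^\circ}(s')<Q^\circ(i)+\eta.$$
Start with all $q_i=1$. Whenever some $i$ has $P_i'(\Omega_i)<q_i/2$, halve $q_i$ and recompute $Q^\circ$. By monotonicity, this raises $Q^\circ(i)$ by at least $\eta$ and lowers no entry. Each level is thus halved at most $2B/\eta$ times. When the procedure ends,
$$P_i(\Omega_i)\ge2^{-3-2B/\eta}\quad\text{for all }i.$$

**Step 3: blocks.** Fix a large constant $n_1$. A *block* treats the pairs whose state has one given colour. At its start, partition each $\Omega_i$ according to the cell of an $\eta$-grid that contains the vector $(r+\gamma U^j(s'))_j$. Keep a most likely part, and fix an outcome $(r_i,s_i)$ in it.

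The block *succeeds* if its steps apply every update type to every pair of this colour exactly $n_1$ times, all outcomes lie in the kept parts, and all noises satisfy $|\sigma\zeta|\le\eta$.

If the block has $h$ steps, the required counts occur with probability at least
$$h!\left(\frac{\min_jp_j}{n_1n}\right)^h\ge c^h(h/n)^h\ge c^he^{-n}$$
for a constant $c>0$. The other requirements cost a constant factor per step. Since $h=O(n)$, a block succeeds with probability at least $e^{-O(n)}$ from every starting point.

**Step 4: approaching the reference table.** Let
$$D:=\|Q^1-Q^2\|_\infty,\qquad E:=\max_j\|Q^j-Q^\circ\|_\infty.$$
Then $|U^j-V_{Q^\circ}|\le D+E$. For double Q-learning we also have $|U^1-U^2|\le D$. Indeed, if $a_j$ is greedy for $Q^j(s,\cdot)$, then
$$Q^2(s,a_1)-Q^1(s,a_2)\le Q^2(s,a_2)-Q^1(s,a_2)\le D,$$
and symmetrically.

During a successful block, the entries of the successor states do not change. For large $n_1$, each treated entry $Q^j(i)$ therefore ends within $3\eta$ of $r_i+\gamma U^j(s_i)$. In the tracking variants, both entries end within $3\eta$ of the single target, because $W^{n_1}\to0$. Consequently, at the end of the block,
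$$|Q^1(i)-Q^2(i)|\le\gamma D+6\eta,\qquad |Q^j(i)-Q^\circ(i)|\le\gamma(D+E)+4\eta,$$
where $D$ and $E$ are evaluated at its start.

A *sweep* consists of one block for each colour. A constant number of successful sweeps gives $D\le7\eta H$, and later successful blocks preserve this bound. A further constant number gives $E\le12\eta H^2=\varepsilon$.

**Step 5: a common density.** Perform one more sweep with the same counts and with outcomes in $\Omega_i$. While $E\le\varepsilon$, the value $r+\gamma U^j(s')$ is within $3\varepsilon+\eta\le4\varepsilon$ of $Q^\circ(i)$. The noisy target minus $Q^\circ(i)$ then has conditional density $1/(2\sigma)$ on $[-\varepsilon,\varepsilon]$. Targets in this range preserve $E\le\varepsilon$.

Thus, for each order of the updates, the law of the centred targets dominates $e^{-O(n)}$ times the law of independent uniform variables on $[-\varepsilon,\varepsilon]$.

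Under the latter law, the pairs evolve independently. The final deviation of a pair from $Q^\circ(i)(1,1)$ is a remainder plus $\Lambda v$, where $v$ is uniform on $[-\varepsilon,\varepsilon]^2$ and independent of the remainder.

- For double Q-learning, $v$ holds the last target of each table, and $\Lambda$ is $\alpha$ times the identity.
- For the tracking variants, $v$ holds the last two targets, and $\Lambda$ has columns $(\alpha,0)^\top$ and $(\alpha(1-\alpha),\alpha\beta)^\top$.

In both cases $\Lambda$ is invertible, so $\Lambda[-\varepsilon,\varepsilon]^2\supset[-2\varepsilon',2\varepsilon']^2$ for some $\varepsilon'\in(0,\varepsilon)$. With constant probability, all earlier centred targets of the pair lie in $[-\varepsilon'/2,\varepsilon'/2]$. For large $n_1$, the remainder then lies in $[-\varepsilon',\varepsilon']^2$. The law of the final deviation therefore dominates a constant multiple of the uniform law on that square.

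Combining the steps gives $K=O(n)$ and a probability law $\mu$, both independent of $z$, with
$$\mathsf P^K(z,\cdot)\ge e^{-C'n}\mu.$$
Hence $t_{\rm mix}\le K\lceil e^{C'n}\rceil$. ∎

### B.3 Proof of Theorem 2

**Step 1: pathwise bounds.** Let $\sigma\le1$. Every update is a convex combination, so induction gives three bounds:

- Terminal entries stay in $[-\sigma H,\sigma H]$.
- Relay stop entries stay within $\sigma H$ of $-5H$.
- All other entries stay in $[-2H,2H]$.

In particular, continue is always greedy in the relay layers.

Write $\langle\cdot\rangle$ for an average over a layer, and let $m_k^j:=\langle U_k^j\rangle$ in the decision layer. Let $T$ be the first $k$ at which, for some update type $j$,
$$m^j_k\notin I\qquad\text{or}\qquad\langle(U^j_k)^2\rangle>4A^2.$$

**Step 2: decomposition.** Regard the values $U^j_k$ of the decision layer as inputs. The continue entries of all layers then obey a linear recursion. Split its solution as $J+M+F+\Xi$, with all four parts using the same sampled pairs, types and successors.

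- $J$ lives in layer $0$. It is driven by the rewards $r$ and starts from the initial copies of $J_{\rm con}$.
- $M$ is driven by $m^j_k$ in place of $U^j_k(s')$. It starts from $\gamma^{L-\ell}m_0$ in layer $\ell$.
- $F$ is driven by $U^j_k(s')-m^j_k$ and starts from zero.
- $\Xi$ is driven by $\sigma\zeta$ and starts from zero.

We have $|F|\le4H$ and $|\Xi|\le\sigma H$. By convexity, $M\in\gamma^{L-\ell}I$ in layer $\ell$ for all $k\le T$. Similarly, each stop entry of layer $0$ is within $\sigma H$ of its reward-driven part $J$.

Every update preserves the product law of the parts $J$. At each fixed $k$, the $N$ decision states therefore carry independent copies of $(J_{\rm con},J_{\rm stop})$. Hoeffding's inequality and a union bound give
$$|\langle\varphi(J_k)\rangle-\mathbb E\varphi(J)|\preceq0\tag{4}$$
for each fixed bounded measurable function $\varphi$.

**Step 3: the fluctuations.** Fix a layer, and put $f^j:=\langle F^j\rangle$ and $g^j:=\langle(F^j)^2\rangle$ for table $j$. A type-$j$ update of this layer has target $\gamma$ times a value sampled uniformly from the next layer. Let $a$ and $v$ be the conditional mean and second moment of that value.

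For layer $L-1$ and $k<T$, we have $a=0$ and $v\le4A^2$. For the other layers, $a$ and $v$ are the statistics $f$ and $g$ of the evaluating table in the next layer. The one-step increments satisfy
$$\mathbb E[\Delta f^j\mid\mathcal F_k]=\frac{p_j\alpha}{n}(\gamma a-f^j),$$
$$\mathbb E[\Delta g^j\mid\mathcal F_k]=\frac{p_j\alpha(2-\alpha)}{n}\left(\gamma^2\lambda v+\frac{2\gamma(1-\alpha)}{2-\alpha}af^j-g^j\right).$$
For a tracking table, linearity and convexity give
$$\mathbb E[\Delta f^2\mid\mathcal F_k]=\frac\beta n(f^1-f^2),\qquad \mathbb E[\Delta g^2\mid\mathcal F_k]\le\frac\beta n(g^1-g^2).$$

All increments are $O(1/N)$, and $n=2(LN+2)$. Apply Lemma 1 first to $\pm f^j$ and then to $g^j$, working from layer $L-1$ down to layer $0$. In layer $0$, this yields
$$|f^j|\preceq0,\qquad g^j\preceq4A^2G^2\lambda^L,\qquad j=1,2.\tag{5}$$

**Step 4: the stopping time is not reached.** At every decision state and for $k\le T$,
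$$|U^j|\le|Y_{\rm con}|+|Y_{\rm stop}|+G\max_{m\in I}|m|+|F|+\sigma H,$$
where $F$ refers to the evaluating table. Minkowski's inequality, (4) and (5) give
$$\langle(U^j)^2\rangle^{1/2}\preceq A+2AG\lambda^{L/2}+\sigma H\le\tfrac32A+\sigma H.\tag{6}$$

Call a decision state *regular* if $|F^1|,|F^2|\le Gw/2$ there. By (5) and Markov's inequality, the fraction of irregular states is
$$\preceq32\lambda^LA^2/w^2=\kappa/(4H).$$
Assume $4\sigma H\le Gw$. At a regular state, continue can be selected only if $X\le Gm_+$, and stop only if $X\ge Gm_-$. There we have
$$u^--\sigma H\le U^j\le u^++\sigma H.$$
At an irregular state, $|U^j-u^\pm|\le4H$. Together with (4), this gives
$$m^j\preceq\mathbb Eu^++\kappa+\sigma H,\qquad -m^j\preceq-\mathbb Eu^-+\kappa+\sigma H.\tag{7}$$

By (1), for small $\sigma_0$ the bounds (6) and (7) lie strictly inside the limits that define $T$. They hold up to and including time $\min\{T,e^{cN}\}$. Hence $T>e^{cN}$ with probability at least $1-e^{-cN}$, for some $c>0$.

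Claim (i) follows by averaging $J+M+F+\Xi$ and using (4) and (5). Claim (ii) follows from the selection rule at regular states, (4), and the bound on the irregular fraction. ∎

### B.4 Proof of Theorem 3

Let $q\to0$ with the other parameters fixed, and let $L$ be the least integer with $\lambda^L\le q^4$. Then
$$G\to0,\qquad\log(1/G)=O(\log(1/q)).$$
Whenever $w$ is a fixed multiple of $q$ and $A$ is bounded, $\kappa=O(q^2)$. The two side conditions of Definition 2 hold for small $q$ in all cases below.

Stopping pays $0$. Continuing pays $\xi-Gq/2$, where $\xi$ is Bernoulli with mean $q$. Let $K$ and $K'$ be independent copies of $\sum_t\alpha(1-\alpha)^t\xi_t$. Then
$$X=Gq/2-K,\qquad Y_{\rm con}=K'-Gq/2,\qquad Y_{\rm stop}=0.$$
Take $w=q/8$.

**The upper trap.** Let $I=[3q/4,5q/4]$. Then $X\le Gq/2<Gm_-$ surely, so
$$\mathbb Eu^\pm=q+O(Gq)=q+o(q).$$
Thus (1) holds. Theorem 2(ii) gives $x\ge1-\kappa$.

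**The lower trap.** Let $I=[-q/4,q/4]$. The event $X\le Gm_+$ is now $K\ge Gq/8$. Choose $t_0=O(\log(1/q))$ with $(1-\alpha)^{t_0}<Gq/8$. The event requires a win among $\xi_0,\dots,\xi_{t_0-1}$, so its probability is at most $qt_0$.

Moreover, $|u^\pm|\le(K'+q)\mathbf 1\{K\ge Gq/8\}$. By independence,
$$\mathbb E|u^\pm|\le2q^2t_0=o(q).$$
Thus (1) holds, and $x\le qt_0+\kappa$.

The two traps are separated. By (3), their score bounds tend to $1$ and $0$, respectively. It remains to fix a sufficiently small $q$. ∎

### B.5 Proof of Theorem 4

Here $G=\gamma$. Each coordinate of $J_{\rm stop}$ has variance $\lambda$. Measure all values in units of $\sqrt\lambda$. By Lindeberg's theorem, the two coordinates converge to independent standard normals as $\alpha\to0$.

Describe $I$ by the range $[b_1,b_2]$ of the continue value $b=1/20+\gamma m$. Let $Z$ be standard normal, with distribution function $\Phi$. In the Gaussian limit with $w=0$,
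$$\mathbb Eu^+=b_2\Phi(b_1)+(\Phi(b_2)-\Phi(b_1))\,\mathbb E\max\{b_2,Z\},$$
$$\mathbb Eu^-=b_1\Phi(b_1)+(\Phi(b_2)-\Phi(b_1))\,\mathbb E\min\{b_1,Z\}.$$
Condition (1), without $\kappa$, becomes
$$b_1<0.05+\gamma\mathbb Eu^-,\qquad0.05+\gamma\mathbb Eu^+<b_2.\tag{8}$$
We use that the normal density and $\mathbb E\max\{Z,0\}$ are both below $0.4$.

**The lower trap.** Take $[b_1,b_2]=[0,0.2]$. Then $\Phi(b_2)-\Phi(b_1)\le0.08$, so
$$\mathbb Eu^-\ge-0.032,\qquad\mathbb Eu^+\le0.1+0.08\cdot0.6=0.148.$$
Hence (8) holds.

**The upper trap.** Take $[b_1,b_2]=[0.04H,0.06H]$, which contains the optimal value $0.05H$. Put $t:=1-\Phi(b_1)\le e^{-H^2/1250}$. Since $H\ge100$, we have $Ht<0.034$. Therefore
$$\mathbb Eu^-\ge b_1-t(b_1+0.4)\ge b_1-0.002,\qquad\mathbb Eu^+\le b_2+0.4t\le b_2+0.002.$$
As $(1-\gamma)b_1=0.04$ and $(1-\gamma)b_2=0.06$, condition (8) holds.

**Passing to small $\alpha$.** The strict inequalities survive a small fixed enlargement $w_0$ in these units. The expectations converge as $\alpha\to0$, because second moments are bounded and the discontinuity sets have Gaussian measure zero. In the original units, $w=w_0\sqrt\lambda$ and $A=O(\sqrt\lambda)$. Thus $\kappa=O(\lambda)=o(\sqrt\lambda)$, and the side conditions of Definition 2 hold. Both intervals are therefore traps for small $\alpha$, and they are separated.

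For small $w_0$ and $\alpha$, Theorem 2(ii) gives $H(1-x)\le0.04$ in the upper trap and $x\le0.6$ in the lower trap. By (3), the score is $x/(1+\gamma H(1-x))$. This is at least $0.95$ in the first case and at most $1.5(1-\gamma)$ in the second.

Finally, Theorem 2(i) separates the average continue entries by at least
$$(0.04H-0.2-2w_0)\sqrt\lambda\ge0.03H\sqrt{\alpha/2}\ge0.02H\sqrt\alpha.\qquad∎$$

### B.6 Proof of Theorem 5

Write $(x_t,y_t)^\top:=W^t(\alpha,0)^\top$. Let $g_t$ be its selecting coordinate and $h_t$ its evaluating coordinate. Both are nonnegative and decay geometrically. Hence $\theta:=\max_tg_t\in(0,\alpha]$ is attained on a finite set $\mathcal T_*$, and $\sup_{t\notin\mathcal T_*}g_t<\theta$. Define
$$\Delta:=\sum_{t\in\mathcal T_*}(\theta-h_t).$$

We have $\Delta>0$ for both variants. For AT-DQ, $\mathcal T_*=\{0\}$ and $\Delta=\alpha$. For AGT-DQ, each summand equals $y_t-x_t=(y_t-y_{t+1})/\beta\ge0$, and the last one is positive.

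Let $q\to0$ and choose $L$ as in Appendix B.4. Stopping pays a Bernoulli reward with mean $q$. Continuing pays the constant $\theta-G(\theta-q\Delta/2)$. At level $m$, the continue value is
$$b(m)=\theta+G(m-\theta+q\Delta/2).$$
It is compared with the selecting stop entry $K:=\sum_tg_t\xi_t$. The evaluating stop entry is $K':=\sum_th_t\xi_t$. Take
$$I_+:=[\theta-q\Delta/4,\ \theta+q\Delta/4],\qquad I_-:=I_+-q\Delta,\qquad w:=q\Delta/8.$$
Then $b(m)-\theta\in[Gw,7Gw]$ on $I_+^w$, and $b(m)-\theta\in[-7Gw,-Gw]$ on $I_-^w$.

Choose $t_0=O(\log(1/q))$ with $\sum_{t\ge t_0}(g_t+h_t)<Gw$. Except with probability at most $(qt_0)^2=o(q)$, there is at most one win among $\xi_0,\dots,\xi_{t_0-1}$. Since $u^\pm$ are bounded, the exceptional event changes their expectations by $o(q)$. We work outside this event.

**The interval $I_+$.** Here $K<\theta+Gw$, so stop is excluded. Therefore
$$\mathbb Eu^\pm=\theta+O(Gq)+o(q)=\theta+o(q).$$

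**The interval $I_-$.** If the win is at a lag $t\in\mathcal T_*$, then $K\ge\theta$. Continue is excluded, and $u^\pm=K'=h_t+o(1)$. Each such event has probability $q(1+o(1))$. In all other cases, $K$ is below $\theta$ by a fixed amount, so stop is excluded and $u^\pm=\theta+O(Gq)$. Therefore
$$\mathbb Eu^\pm=\theta-q\Delta+o(q).$$

In both cases, the expectations are within $o(q)$ of the midpoint of the interval, whose half-length is $q\Delta/4$. Also $\kappa=O(q^2)$, and the side conditions of Definition 2 hold. For small $q$, the pairs $(I_+,w)$ and $(I_-,w)$ are therefore separated traps. ∎
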